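# ON THE NEAR-OPTIMALITY OF LINEAR FEEDBACK FOR DISCRETE-TIME SYSTEMS WITH INTERVAL UNCERTAINTY AND A DECAY MARGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time linear systems whose matrices depend affinely on $L$ arbitrarily time-varying interval parameters, each entering through a matrix of rank at most $\mu$. Suppose that some causal controller, however nonlinear, secures the decay rate $1-\varepsilon$ at perturbation level $R$. We prove that an explicit system of Linear Matrix Inequalities (LMI's) of matrix cube type then yields a stabilizing static linear feedback, with a quadratic Lyapunov function, at a level smaller than $R$ by a factor $O(\sqrt{(\mu+\ln(L/\varepsilon))/\varepsilon})$. For $\varepsilon\le1/5$ and $L\ge\max[256/\varepsilon,\mu^2]$ this factor is optimal up to an absolute constant. If the given controller is linear and time-invariant, the factor is $9\sqrt{\mu/\varepsilon}$, whatever the dimension. Thus, for interval matrices with $n$ states, at most $n$ inputs and a fixed decay margin, nonlinear control gains at most a factor $O(\sqrt{\ln n})$ in the perturbation level. We show that a gain of this order occurs. As a by-product, we remove the logarithm from the Ben-Tal–Nemirovski bound for cubic forms over the cube.

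**Key words.** Robust stabilization, interval uncertainty, matrix cube, nonlinear versus linear control, semidefinite relaxation

**AMS subject classifications.** 90C22, 93D09, 93D15

## 1. Introduction.

This paper is about the following problem.

> RobStab: *Given $n\times(n+m)$ matrices $M_0,\dots,M_L$, a rate $\theta>0$ and a level $R>0$, consider the system*
> $$x_{t+1}=M(u_t)\begin{bmatrix}x_t\\ v_t\end{bmatrix},\qquad M(u)=M_0+\sum_{\ell=1}^Lu_\ell M_\ell,\qquad \|u_t\|_\infty\le R. \tag{1}$$
> *Decide whether there exist a controller and a constant $\Gamma$ such that $|x_t|\le\Gamma\theta^t|x_0|$ for all $t$, all $x_0$ and all admissible $u_0,u_1,\dots$*

Here $|\cdot|$ is the Euclidean norm. A *controller* is any rule which computes $v_t\in\mathbf R^m$ from $x_0,u_0,\dots,u_{t-1}$. It thus knows the state and the entire past, but not the current perturbation, and it may be discontinuous and use unbounded memory. If the answer is positive, we call the system *$(\theta,R)$-stabilizable*.

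Throughout, $\mu\ge1$ is an upper bound on the ranks of the *edges* $M_1,\dots,M_L$. The basic example is an *interval matrix* $[A,B]$, in which every parameter perturbs a single entry. There $\mu=1$ and $L\le n(n+m)$.

Problem RobStab can be attacked by computing polyhedral contractive sets [4], but their complexity may be enormous. In practice one makes three restrictions:

1. the feedback is linear;
2. the Lyapunov function is quadratic;
3. the resulting semi-infinite LMI is replaced by a finite one.

The third step, as proposed by Ben-Tal and Nemirovski [3], reads in discrete time as follows. Let $X$ be a symmetric $n\times n$ variable, $Y$ an $m\times n$ variable, and $Z=[X;Y]$. For $\lambda>0$ set
$$E_0=\begin{bmatrix}\lambda X&M_0Z\\ Z^TM_0^T&\lambda X\end{bmatrix},\qquad E_\ell=\begin{bmatrix}0&M_\ell Z\\ Z^TM_\ell^T&0\end{bmatrix}\quad(\ell\ge1).$$
Consider the system in the variables $X,Y,X_1,\dots,X_L$:
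$$X_\ell\succeq\pm\rho E_\ell,\quad \ell=1,\dots,L,\qquad\qquad \sum_{\ell=1}^LX_\ell\prec E_0. \tag{LMI$[\lambda,\rho]$}$$
A solution gives the feedback $v=YX^{-1}x$, which secures the rate $\lambda$ at level $\rho$.

The Matrix Cube Theorem of [3] says that the *third* restriction costs only a factor depending on $\mu$; see [10, 11] for refinements and extensions. It says nothing about the first two. Our main result bounds the cost of all three together:

> (M) *If* (1) *is $(1-\varepsilon,R)$-stabilizable by any controller at all, $0<\varepsilon<1$, then* LMI$[1,R/\Theta]$ *is solvable, where*
> $$\Theta=\Theta(\mu,L,\varepsilon)=\sqrt{\frac{\pi}{2\varepsilon}}\left(\sqrt\mu+\sqrt{\ln(4L^2/\varepsilon)}\right). \tag{2}$$

The margin $\varepsilon$ is essential. For $\varepsilon\le1/5$ and $L\ge\max[256/\varepsilon,\mu^2]$, we show that $\Theta$ cannot be improved by more than an absolute constant factor. If the level is kept and the rate is sacrificed instead, no margin is needed. The LMI's then approximate the best rate attainable by any controller within a factor $O(\sqrt{\mu+\ln L})$.

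Whether nonlinear control helps against uncertainty is a classical question. It does not help for quadratic stabilization under unstructured norm-bounded uncertainty [15], nor for uncertainty described by integral quadratic constraints [16]. For parametric uncertainty it does help. Petersen [13] showed this for quadratic stabilization, and Blanchini and Megretski [5] for robust stabilization under time-varying perturbations; see [17] for constant unknown parameters. These results are qualitative, and we know of no earlier bound on the size of the advantage for (1). For systems without control, quadratic Lyapunov functions recover the growth rate within the factor $\sqrt n$, and for general uncertainty sets this is sharp [2, 7]. Interval uncertainty of small rank turns out to be far more benign.

Like [3], we combine semidefinite duality with Gaussian randomization, and our logarithm comes from a maximum of Gaussian variables, as in [12]. The new step is to test the dual solution against the support function of the controller's contractive set, at two *correlated* Gaussian vectors. The control drops out of the resulting inequality, so its dependence on the state is irrelevant.

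Section 2 proves (M). Section 3 shows that against linear time-invariant controllers the factor improves to $9\sqrt{\mu/\varepsilon}$. Section 4 contains the lower bounds, and Section 5 treats cubic forms.

A *contraction* is a matrix of spectral norm at most 1. We use three standard facts.

**A.** (Gaussian concentration [8].) Let $\varphi\sim\mathcal N(0,I)$, let $G_1,\dots,G_L$ be contractions of rank at most $\mu$, and let $\Lambda=\max_\ell|G_\ell\varphi|$. Then
$$\mathrm{Prob}\{\Lambda>\sqrt\mu+s\}\le Le^{-s^2/2}\quad(s\ge0),\qquad \mathbf E\Lambda\le\sqrt\mu+\sqrt{2\ln L}.$$

**B.** (Grothendieck's inequality [14].) There is a constant $K_G<1.783$ such that for all reals $a_{ij}$ and all vectors $w_j$ with $|w_j|\le1$,
$$\sum_i\Big|\sum_ja_{ij}w_j\Big|\le K_G\max_{\sigma_j=\pm1}\sum_i\Big|\sum_ja_{ij}\sigma_j\Big|.$$

**C.** (Dilation [9].) For a square contraction $J$ and a positive integer $\tau$, there are an orthogonal matrix $O$ and a matrix $W$ with $W^TW=I$ such that $J^s=W^TO^sW$ for $0\le s\le\tau$.

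## 2. The robust stabilization problem.

Statement (M) is the case $\lambda=1$ of item (ii) below.

THEOREM 2.1. *Consider system* (1) *with edges of rank at most $\mu$.*

(i) *If* LMI$[\lambda,\rho]$ *is solvable, then $X\succ0$, and under the feedback $v=YX^{-1}x$ one has $|X^{-1/2}x_{t+1}|\le\lambda|X^{-1/2}x_t|$ whenever $\|u_t\|_\infty\le\rho$.*

(ii) *Let the system be $(\theta,R)$-stabilizable, let $\lambda>\theta$, and put $\varepsilon=1-\theta/\lambda$. Then* LMI$[\lambda,\rho]$ *is solvable for all $0\le\rho\le R/\Theta(\mu,L,\varepsilon)$.*

(iii) *Let the system be $(\theta,R)$-stabilizable. Then* LMI$[\lambda,R]$ *is solvable whenever*
$$\lambda>\theta\left[1+\sqrt{\pi/2}\,\big(\sqrt\mu+\sqrt{2\ln L}\big)\right].$$

*Proof.* (i) For $\|u\|_\infty\le\rho$ we have $E_0+\sum_\ell u_\ell E_\ell\succeq E_0-\sum_\ell X_\ell\succ0$. This means that $X\succ0$ and that $X^{-1/2}M(u)ZX^{-1/2}$ has spectral norm less than $\lambda$, which gives the claim.

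We prove (ii) and (iii) together.

$1^0$. We first describe the obstruction to solvability.

LEMMA 2.2. (a) *If* LMI$[\lambda,\rho]$ *is unsolvable, then for some $d$ there exist a nonzero $n\times d$ matrix $p$, symmetric $d\times d$ contractions $V_1,\dots,V_L$, and a $d\times d$ contraction $J$ such that*
$$sJ=\lambda\begin{bmatrix}p\\0\end{bmatrix},\qquad\text{where}\quad s=M_0^Tp+\rho\sum_{\ell=1}^LM_\ell^TpV_\ell. \tag{3}$$

(b) *If such matrices exist with $J=I$, then* LMI$[\lambda,\rho]$ *is unsolvable.*

*Proof.* For $G=[p;-q]$ with $p,q$ of size $n\times d$, and symmetric $V_\ell$, direct computation gives
$$\mathrm{Tr}(G^TE_0G)+\rho\sum_\ell\mathrm{Tr}(V_\ell G^TE_\ell G)=\lambda\,\mathrm{Tr}\big(X(pp^T+qq^T)\big)-2\,\mathrm{Tr}(s^TZq). \tag{4}$$

(b) Take $q=p$. By (3), the right-hand side of (4) vanishes. At a solution of the LMI's we have $\rho\,\mathrm{Tr}(V_\ell G^TE_\ell G)\ge-\mathrm{Tr}(G^TX_\ell G)$, so the left-hand side would be positive.

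(a) The system remains unsolvable when all its inequalities are made strict. By separation, there are $U,U_\ell^\pm\succeq0$, not all zero, such that identically in the variables
$$\mathrm{Tr}\Big(U\big(E_0-\sum_\ell X_\ell\big)\Big)+\sum_\ell\Big[\mathrm{Tr}\big(U_\ell^+(X_\ell+\rho E_\ell)\big)+\mathrm{Tr}\big(U_\ell^-(X_\ell-\rho E_\ell)\big)\Big]=0.$$
Hence $U_\ell^++U_\ell^-=U$, and so $U\ne0$. Write $G=U^{1/2}=[p;-q]$. Since $-U\preceq U_\ell^+-U_\ell^-\preceq U$, we have $U_\ell^+-U_\ell^-=GV_\ell G^T$ with symmetric contractions $V_\ell$. Thus (4) vanishes for all $X$ and $Y$. Splitting $s=[s_x;s_v]$, we get
$$\lambda(pp^T+qq^T)=s_xq^T+qs_x^T,\qquad s_vq^T=0.$$
If $p=0$, then $s=0$ and hence $q=0$, which is impossible.

Let $\Pi$ be the orthoprojector onto the range of $q^T$, and let $\bar s=s_x\Pi/\lambda$. Then $s_v\Pi=0$, and
$$\bar s\bar s^T=pp^T+(q-\bar s)(q-\bar s)^T\succeq pp^T.$$
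Therefore $p=\bar sC$ for a contraction $C$, and (3) holds with $J=\Pi C$. □

$2^0$. Let the system be $(\theta,R)$-stabilizable. Let $\mathcal X$ be the set of initial states from which some controller keeps $|x_t|\le\theta^t$ for all $t\ge0$ and all admissible perturbations. This set lies in the unit ball and contains the ball of radius $1/\Gamma$. Its support function $h(y)=\sup_{x\in\mathcal X}y^Tx$ is therefore finite, convex, and positive for $y\ne0$.

Given $x\in\mathcal X$, let $v$ be the first control of a controller which works for $x$, and put $z=[x;v]$. Then $\theta^{-1}M(u)z\in\mathcal X$ for every admissible $u$, since we may continue with the same controller and divide its outputs by $\theta$. Maximizing $y^TM(u)z$ over $u$, we obtain
$$y^TM_0z+R\sum_\ell|y^TM_\ell z|\le\theta h(y)\qquad\forall y\in\mathbf R^n. \tag{5}$$

$3^0$. Assume that LMI$[\lambda,\rho]$ is unsolvable, and take $p,V_\ell,J$ from Lemma 2.2. Let $\varphi,g\sim\mathcal N(0,I_d)$ be independent, and set
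$$H(\varphi)=h(p\varphi),\qquad F=\mathbf EH(\varphi)\in(0,\infty),\qquad c=\sqrt{2/\pi}.$$
Let $\Pi_\ell$ be the orthoprojector onto the range of $p^TM_\ell$, and let
$$\Lambda(\varphi)=\max_\ell|\Pi_\ell V_\ell J\varphi|.$$
The matrices $\Pi_\ell V_\ell J$ are contractions of rank at most $\mu$, so Fact A applies to $\Lambda$.

Fix $\varphi$. Fix also $x\in\mathcal X$ with its vector $z$, and put $D=\sum_\ell|p^TM_\ell z|$. Multiply (3) by $z^T$ on the left and by $\varphi$ on the right. The control disappears from the side containing $\lambda$, and we get
$$\lambda x^Tp\varphi=(M_0z)^TpJ\varphi+\rho\sum_\ell(p^TM_\ell z)^TV_\ell J\varphi\le(M_0z)^TpJ\varphi+\rho\Lambda(\varphi)D. \tag{6}$$

Now let $a,\sigma\ge0$ with $a^2+\sigma^2=1$. Substitute $y=p(aJ\varphi+\sigma g)$ into (5) and average over $g$. For every real $b$ and every vector $w$, the symmetry of $g$ gives $\mathbf E|b+\sigma w^Tg|\ge\sigma\mathbf E|w^Tg|=c\sigma|w|$. Hence
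$$a(M_0z)^TpJ\varphi+cR\sigma D\le\theta\,\mathbf E_gH(aJ\varphi+\sigma g). \tag{7}$$
The case $a=0$, $\sigma=1$ shows that $cRD\le\theta F$. Combining this with (6) and (7),
$$\begin{aligned}a\lambda\,x^Tp\varphi&\le\theta\,\mathbf E_gH(aJ\varphi+\sigma g)+cRD\Big(\frac{a\rho}{cR}\Lambda(\varphi)-\sigma\Big)\\ &\le\theta\,\mathbf E_gH(aJ\varphi+\sigma g)+\theta F\Big(\frac{a\rho}{cR}\Lambda(\varphi)-\sigma\Big)_+.\end{aligned}$$

The last expression does not depend on $x$. We may therefore take the supremum over $x\in\mathcal X$, which turns the left-hand side into $a\lambda H(\varphi)$, and then average over $\varphi$. The Gaussian vector $aJ\varphi+\sigma g$ has covariance $\preceq I$, so it becomes standard after an independent centered Gaussian vector is added. By Jensen's inequality, $\mathbf EH(aJ\varphi+\sigma g)\le F$. Dividing by $F$, we arrive at
$$a\lambda\le\theta\left[1+\mathbf E\Big(\frac{a\rho}{cR}\Lambda-\sigma\Big)_+\right]. \tag{8}$$

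$4^0$. For (iii), take $\rho=R$, $a=1$, $\sigma=0$. By Fact A, (8) contradicts the assumption on $\lambda$.

For (ii), take
$$\sigma=\sqrt\varepsilon,\qquad a=\sqrt{1-\varepsilon},\qquad r=\sqrt{\ln(4L^2/\varepsilon)},\qquad\kappa=\sqrt\mu+r.$$
The assumption on $\rho$ says that $\rho/(cR)\le\sigma/\kappa$. By Fact A,
$$\mathbf E(\Lambda-\kappa)_+\le L\int_r^\infty e^{-s^2/2}\,ds\le\frac Lr e^{-r^2/2}=\frac{\sqrt\varepsilon}{2r}.$$
Since $\kappa>r>1$, the right-hand side of (8) is at most $\theta[1+\varepsilon/(2\kappa r)]<\theta(1+\varepsilon/2)$. The left-hand side equals $\theta/\sqrt{1-\varepsilon}\ge\theta(1+\varepsilon/2)$, a contradiction. □

### 2.1. Continuous time.

The synthesis problem of [3] concerns the system $\dot x=(N_0+\sum_\ell u_\ell N_\ell)[x;v]$. Theorem 2.1 applies to it through the Euler scheme $M_0=[I,0]+\delta N_0$, $M_\ell=\delta N_\ell$, with step $\delta>0$.

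COROLLARY 2.3. *Let $\mathrm{rank}(N_\ell)\le\mu$ for $\ell\ge1$, and let the Euler scheme be $(1-\beta\delta,R)$-stabilizable, $0<\beta\delta<1$. Then for $\rho=R/\Theta(\mu,L,\beta\delta)$ the following system is solvable:*
$$X\succ0,\qquad X_\ell\succeq\pm\rho(N_\ell Z+Z^TN_\ell^T),\qquad\sum_\ell X_\ell\prec-(N_0Z+Z^TN_0^T).$$

*Proof.* Take a solution of LMI$[1,\rho]$. Multiply all inequalities by $[I,-I]$ on the left and by its transpose on the right, and divide by $\delta$. □

Up to normalization, these are the constraints of problem (ALS) of [3].

## 3. Linear controllers: a dimension-free bound.

A *linear controller* has the form $v_t=K_1x_t+K_2\xi_t$, $\xi_{t+1}=K_3x_t+K_4\xi_t$, where $\xi$ has any finite dimension, possibly zero. It *secures the rate $\theta$ at level $R$* if the bound in RobStab holds for the closed-loop state $[x;\xi]$. No quadratic Lyapunov function is assumed. Systems without control are included.

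THEOREM 3.1. *Let a linear controller secure the rate $\theta$ at level $R$, let $\lambda>\theta$, and put $\varepsilon=1-\theta/\lambda$. Then* LMI$[\lambda,\rho]$ *is solvable for all $0\le\rho\le\frac19R\sqrt{\varepsilon/\mu}$.*

### 3.1. A matrix cube inequality for products.

Let $\|\cdot\|$ be a seminorm on $\mathbf R^n$. For an $n\times d$ matrix $p$, put
$$\nu(p)=\sup\Big\{\sum_i|p^Tf_i|:\ \sum_i|f_i^Ty|\le\|y\|\ \ \forall y\Big\},$$
the supremum being over finite families of vectors $f_i$. This is the classical 1-summing norm (see [14]). The following properties are immediate:

- $\nu$ is a finite seminorm, and it is a norm if $\|\cdot\|$ is;
- $\nu(pV)\le\nu(p)$ for every contraction $V$;
- $\nu(Cp)\le\gamma\,\nu(p)$ if $\|Cy\|\le\gamma\|y\|$ for all $y$.

The next lemma is in the spirit of the multilinear Grothendieck inequalities of Blei [6] and Tonge [18].

LEMMA 3.2. *Let $C^j(u)=\sum_\ell u_\ell C^j_\ell$, $j=1,\dots,k$, be matrices of conformable sizes with $\mathrm{rank}(C_\ell^j)\le\mu$. Equip the initial and the final space with seminorms, and assume that*
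$$\|C^k(u^k)\cdots C^1(u^1)y\|\le\gamma\|y\|\qquad\text{for all }y\text{ and all }\|u^j\|_\infty\le1.$$
*Then for every $p$ and all square contractions $V^j_\ell$,*
$$\nu\Big(\sum_{\ell_1,\dots,\ell_k}C^k_{\ell_k}\cdots C^1_{\ell_1}\,p\,V^1_{\ell_1}\cdots V^k_{\ell_k}\Big)\le\gamma\,(K_G\sqrt\mu)^k\,\nu(p).$$

*Proof.* $1^0$. Let $k=1$ and $\gamma=1$, and put $q=\sum_\ell C_\ell pV_\ell$. Let $\{e_{\ell r}\}_r$ be an orthonormal basis of the row space of $C_\ell p$; it has at most $\mu$ elements. With $y_{\ell r}=C_\ell pe_{\ell r}$ we have $C_\ell p=\sum_ry_{\ell r}e_{\ell r}^T$. For a family $\{f_i\}$ admissible in the definition of $\nu(q)$, Fact B gives
$$\sum_i|q^Tf_i|=\sum_i\Big|\sum_{\ell,r}(f_i^Ty_{\ell r})V_\ell^Te_{\ell r}\Big|\le K_G\max_{\sigma_{\ell r}=\pm1}\Big\|\sum_{\ell,r}\sigma_{\ell r}y_{\ell r}\Big\|.$$
By the Hahn–Banach theorem, there is a vector $f$ with $|f^Ty|\le\|y\|$ for all $y$ such that the last maximum is at most
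$$\sum_{\ell,r}|f^Ty_{\ell r}|\le\sqrt\mu\sum_\ell|p^TC_\ell^Tf|.$$
The family $\{C_\ell^Tf\}_\ell$ is admissible for $\nu(p)$, because $\sum_\ell|f^TC_\ell y|=\max_uf^TC(u)y\le\|y\|$. Thus $\nu(q)\le K_G\sqrt\mu\,\nu(p)$.

$2^0$. In general, equip the $j$-th space with the seminorm
$$\|y\|_j=\max_{u^{j+1},\dots,u^k}\|C^k(u^k)\cdots C^{j+1}(u^{j+1})y\|.$$
Then $\|C^j(u)y\|_j\le\|y\|_{j-1}$ for $\|u\|_\infty\le1$, and $\|y\|_0\le\gamma\|y\|$. It remains to apply step $1^0$ to each of the $k$ factors. □

### 3.2. Proof of Theorem 3.1.

$1^0$. Let $C_0+C(u)$, with $C(u)=\sum_\ell u_\ell C_\ell$, be the transpose of the closed-loop matrix. Then $\mathrm{rank}(C_\ell)\le\mu$. Define $\|y\|$ as the supremum of $\theta^{-t}|Py|$ over all $t\ge0$ and all products $P$ of $t$ matrices $C_0+C(u)$ with $\|u\|_\infty\le R$. This is a norm, and in it each of these matrices has operator norm at most $\theta$. We use the associated norm $\nu$.

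Assume that LMI$[\lambda,\rho]$ is unsolvable. Multiply (3) on the left by $\begin{bmatrix}I&0\\K_1&K_2\end{bmatrix}^T$, and extend $p$ by zero rows corresponding to $\xi$. We obtain
$$\lambda p=\Big(C_0p+\rho\sum_\ell C_\ell pV_\ell\Big)J,\qquad p\ne0. \tag{9}$$

$2^0$. Let $\tau=\lceil1/\varepsilon\rceil$. Take $O,W$ from Fact C, and put
$$\tilde p=pW^T,\qquad V_{t\ell}=O^{t-1}WV_\ell W^TO^{1-t}.$$
For $S=\{t_1<\dots<t_k\}\subset\{1,\dots,\tau\}$ set
$$\begin{aligned}P_S(\ell_1,\dots,\ell_k)&=C_0^{\tau-t_k}C_{\ell_k}C_0^{t_k-t_{k-1}-1}\cdots C_{\ell_1}C_0^{t_1-1},\\ q_S&=\sum_{\ell_1,\dots,\ell_k}P_S(\ell_1,\dots,\ell_k)\,\tilde p\,V_{t_1\ell_1}\cdots V_{t_k\ell_k},\end{aligned}$$
and let $q_\emptyset=C_0^\tau\tilde p$. Iterate (9) $\tau$ times and replace each power $J^s$ by $W^TO^sW$. This gives $\lambda^\tau p=\sum_S\rho^{|S|}q_S\,O^\tau W$. Hence
$$\lambda^\tau\nu(p)\le\sum_{k=0}^\tau\rho^k\,\nu\Big(\sum_{|S|=k}q_S\Big). \tag{10}$$

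$3^0$. Fix $k\ge1$. We separate the $k$ factors by a random colouring, a device familiar from [1]. Colour the instants $1,\dots,\tau$ independently and uniformly with the colours $1,\dots,k$. Let $\mathcal S$ be the family of the sets $\{t_1<\dots<t_k\}$ in which each $t_j$ has colour $j$. Every $k$-set belongs to $\mathcal S$ with probability $k^{-k}$, so
$$\sum_{|S|=k}q_S=k^k\,\mathbf E\sum_{S\in\mathcal S}q_S,\qquad\mathbf E\,\mathrm{Card}\,\mathcal S=\binom\tau kk^{-k}. \tag{11}$$

Fix the colouring. For $u_1,\dots,u_\tau$ in the unit cube, let $P_S(u)$ be obtained from $P_S(\ell_1,\dots,\ell_k)$ by replacing each $C_{\ell_j}$ with $C(u_{t_j})$. For signs $\sigma_t=\pm1$, write $\sigma_S=\prod_{t\in S}\sigma_t$. The matrix
$$\big(C_0+R\sigma_\tau C(u_\tau)\big)\cdots\big(C_0+R\sigma_1C(u_1)\big)=\sum_SR^{|S|}\sigma_SP_S(u)$$
has operator norm at most $\theta^\tau$. Multiply it by $\sum_{S\in\mathcal S}\sigma_S$ and average over the signs. The functions $\sigma_S$ are orthonormal, so
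$$\Big\|\sum_{S\in\mathcal S}P_S(u)\Big\|\le R^{-k}\theta^\tau\sqrt{\mathrm{Card}\,\mathcal S}.$$

This sum is a product of the form treated in Lemma 3.2. Its $j$-th factor acts by
$$(y_s)_{s\text{ of colour }j-1}\ \mapsto\ \Big(C(u_t)\sum_{s<t}C_0^{t-s-1}y_s\Big)_{t\text{ of colour }j}.$$
Here the input is placed at $s=0$, which is given colour 0, and the last factor is followed by the map $(y_t)\mapsto\sum_tC_0^{\tau-t}y_t$. Different factors involve different parameters, and the coefficient of each parameter has rank at most $\mu$. Lemma 3.2, (11) and Jensen's inequality now give
$$\nu\Big(\sum_{|S|=k}q_S\Big)\le\theta^\tau\Big(\frac{K_G\sqrt\mu}{R}\Big)^k\sqrt{k^k\binom\tau k}\;\nu(p)\le\theta^\tau\Big(\frac{K_G\sqrt{e\mu\tau}}{R}\Big)^k\nu(p).$$
The final bound also holds for $k=0$.

$4^0$. Since $\tau\le2/\varepsilon$, we have $K_G\sqrt{e\mu\tau}\,\rho/R\le K_G\sqrt{2e}/9<1/2$. So (10) yields $\lambda^\tau\le2\theta^\tau$. But $(\lambda/\theta)^\tau=(1-\varepsilon)^{-\tau}\ge e$, a contradiction. □

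## 4. Sharpness of the bounds.

THEOREM 4.1. *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1/5$, $\mu\ge1$ and $L\ge\max[256/\varepsilon,\mu^2]$.*

(i) *There is a $(1-\varepsilon,R)$-stabilizable system with at most $L$ edges, of rank at most $\mu$, for which* LMI$[1,\rho]$ *is unsolvable at $\rho=R/(c_0\Theta(\mu,L,\varepsilon))$.*

(ii) *If $\mu\ge1024$, there is a system without control, with at most $L$ edges of rank at most $\mu$, which has the rate $1-\varepsilon$ at some level $R$, while* LMI$[1,\rho]$ *is unsolvable at $\rho=102R\sqrt{\varepsilon/\mu}$.*

*Proof.* Unsolvability at some $\rho$ implies unsolvability at all larger $\rho$. We construct two examples.

$1^0$. *Edges of rank one.* Let $N\ge1$, $n=2N$, $k=\lceil\varepsilon^{-1/2}\rceil$, $\alpha=1-2\varepsilon$, and $a_i=(\cos\frac{\pi i}k,\sin\frac{\pi i}k)^T$ for $i=1,\dots,k$. The state $x\in\mathbf R^n$ consists of $N$ planar blocks $x^j$. The controls $v_{ji\omega}$ are indexed by $j\le N$, $i\le k$ and $\omega\in\{\pm1\}^n$. Denoting the next state by a superscript $+$, we set
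$$(x^j)^+=\alpha x^j+\sum_{i,\omega}u_{ji\omega}v_{ji\omega}\,a_i+\sum_{b=1}^nu_{jb}\Big(x_b-\sum_{i,\omega}\omega_bv_{ji\omega}\Big)a_k. \tag{12}$$
There are $L_N=Nk4^N+2N^2\le2\cdot8^N/\sqrt\varepsilon$ edges, all of rank one.

Let $\max_j|x^j|=1$. Then $x$ lies in the unit cube, so it is a convex combination $\sum_\omega\beta_\omega\omega$ of the vertices. For each $j$ choose $i(j)$ with $|a_{i(j)}^Tx^j|\le\sin\frac\pi{2k}\le\frac\pi2\sqrt\varepsilon$. Put $v_{ji\omega}=\beta_\omega$ for $i=i(j)$, and $v_{ji\omega}=0$ otherwise. The last sum in (12) then vanishes, and at the level $R=\sqrt\varepsilon/4$,
$$|(x^j)^+|^2\le\alpha^2+\pi R\sqrt\varepsilon+R^2\le\alpha^2+\varepsilon\le(1-\varepsilon)^2.$$
Extended by positive homogeneity, this static feedback secures the rate $1-\varepsilon$ at level $R$.

Now take $p=I_n$. Each edge has the form $fg^T$ with $|f|=1$. It contributes $\rho\,g(Vf)^T$ to $s$, and a reflection $V$ multiplied by a scalar in $[0,1]$ makes $Vf$ any vector of the unit ball. Choose $Vf=\omega/\sqrt n$ for the edge $(j,i,\omega)$, and $Vf=e_b/\sqrt n$ for the edge $(j,b)$, where $e_b$ is the $b$-th basis vector. The rows of $s$ corresponding to the controls cancel, and $s_x=(\alpha+\rho N/\sqrt n)I$. Thus
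$$\text{(3) holds with } J=I \text{ and } \lambda=\alpha+\rho\sqrt{N/2}. \tag{13}$$
By Lemma 2.2(b), LMI$[1,\rho]$ is unsolvable at $\rho=2\varepsilon\sqrt{2/N}$. For this $\rho$,
$$\frac R\rho=\frac1{8\sqrt2}\sqrt{\frac N\varepsilon}.$$
Take $N=1+\lfloor\log_8\sqrt L\rfloor$. Then $L_N\le16\sqrt{L/\varepsilon}\le L$, and $N\ge\ln L/(2\ln8)$.

$2^0$. *Edges of large rank.* Let $\mu\ge1024$, and let $k$ be the power of 2 with $2k\le\mu<4k$, so that $k\ge512$. Consider the $k\times k$ Kronecker products of the matrices
$$I_2,\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
The symmetric ones, $B_1,\dots,B_D$ with $D=k(k+1)/2\le\mu^2$, are pairwise trace-orthogonal and satisfy $B_\ell^2=I$. Comparison with the Frobenius norm shows that $\sum_\ell c_\ell B_\ell$ has spectral norm at most $\sqrt{kD}\,\|c\|_\infty$.

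Put $\gamma=1/(2\sqrt{kD})$ and $\alpha=1-3\varepsilon$. The state consists of $x\in\mathbf R^k$ and the vectors $\zeta_\ell=y_\ell+\mathrm i z_\ell\in\mathbf C^k$, and
$$\zeta_\ell^+=(\alpha+\mathrm iu_\ell)\zeta_\ell+\varepsilon x,\qquad x^+=\gamma\sum_\ell B_\ell z_\ell.$$
As real matrices, the edges have rank $2k\le\mu$.

At the level $R=\sqrt\varepsilon$ we have $|\alpha+\mathrm iu_\ell|\le\beta:=1-2\varepsilon$. Eliminating the $\zeta_\ell$, we get for an initial state of unit norm
$$|x_t|\le C\beta^t+\frac\varepsilon2\sum_{s\le t-2}\beta^{t-2-s}|x_s|,$$
with a constant $C$ independent of the perturbations. Let $\theta=1-\varepsilon\ge4/5$. Since $\sum_{s\le t-2}\beta^{t-2-s}\theta^s\le\theta^{t-1}/\varepsilon$, induction gives $|x_t|\le3C\theta^t$. The $\zeta_\ell$ are then uniformly $O(\theta^t)$ as well, so the system has the rate $\theta$ at level $R$.

To satisfy (3) with $J=I$ and $\lambda=1$, take $V_\ell=B_\ell$, and give $p$ the blocks $p_x=I$, $p_{y_\ell}=\eta I$, $p_{z_\ell}=\eta'B_\ell$. Then (3) becomes
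$$\varepsilon D\eta=1,\qquad3\varepsilon\eta=\rho\eta',\qquad3\varepsilon\eta'=\gamma-\rho\eta.$$
These equations are solvable when $\rho^2-\varepsilon g\rho+9\varepsilon^2=0$, where $g=\gamma D=\sqrt{(k+1)/8}$. As $g\ge6$, this equation has a positive root $\rho\le18\varepsilon/g$. As $g\ge\sqrt{\mu/32}$, this root satisfies $R/\rho\ge\sqrt{\mu/\varepsilon}/102$. This proves (ii).

$3^0$. In our range $\ln(4L^2/\varepsilon)\le3\ln L$. The better of the two examples therefore gives (i). When $\mu<1024$, the first example suffices. □

The logarithm is not an artifact of the LMI's. It measures a real advantage of nonlinear control, even for entrywise uncertainty.

COROLLARY 4.2. *For every $N\ge1$ there is an interval matrix $[A,B]$, with at most $8^{N+1}$ states and at most as many inputs, such that*

(a) *a static nonlinear feedback secures the rate $0.93$ at level $1/9$;*

(b) *no linear controller secures even the rate $1$ at level $144/\sqrt N$.*

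*Proof.* Take (12) with $\varepsilon=1/5$, and write its edges as $M_\ell=f_\ell g_\ell^T$. Spread one step over three, using the state $(x,x',x'',y,w)$:
$$(x')^+=M_0[x;v],\quad y_\ell^+=g_\ell^T[x;v],\quad(x'')^+=x',\quad w_\ell^+=u_\ell y_\ell,\quad x^+=x''+\sum_\ell w_\ell f_\ell.$$
Every parameter now occupies a single entry. There are $6N+2L_N\le8^{N+1}$ states and fewer inputs.

We have $x_{t+3}=M(u_{t+1})[x_t;v_t]$. The feedback constructed above therefore secures the rate $(4/5)^{1/3}<0.93$ at the level $1/(4\sqrt5)>1/9$. This proves (a).

Suppose that $p,V_\ell$ satisfy (3) for (12), with $J=I$ and with $\lambda^3$ in place of $\lambda$. Then the blocks
$$p_x=p,\quad p_{x''}=\lambda^{-1}p,\quad p_{x'}=\lambda^{-2}p,\quad p_{w_\ell}=\lambda^{-1}f_\ell^Tp,\quad p_{y_\ell}=\lambda^{-2}\rho f_\ell^TpV_\ell$$
satisfy (3) for the new system, with $J=I$ and rate $\lambda$. By (13), LMI$[2,\rho]$ is unsolvable for the new system at $\rho=(8-\alpha)\sqrt{2/N}$, and hence at $\rho=8\sqrt{2/N}$.

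If (b) failed, Theorem 3.1 with $\theta=1$, $\lambda=2$ and $\mu=1$ would make LMI$[2,\rho]$ solvable at $\rho=144/(9\sqrt{2N})=8\sqrt{2/N}$. This is a contradiction. □

Consider interval matrices with $n$ states and at most $n$ inputs, and require of the nonlinear controller a fixed rate in $[0.93,1)$. By Theorem 2.1 and Corollary 4.2, the largest possible ratio between the level it tolerates and the level tolerated by a stabilizing linear controller is of order exactly $\sqrt{\ln n}$.

## 5. Application: cubic forms over the cube.

Let $P[x]=B[x,x,x]$, where $B$ is a symmetric trilinear form on $\mathbf R^n$. Let $B_j$ be the matrix of $B[e_j,\cdot,\cdot]$, and let $d(P)=\max_j\mathrm{rank}(B_j)$. In [3, Theorem 5.1], the maximum $\omega(P)$ of $P$ over the unit cube is compared with
$$\omega^*(P)=\min\Big\{\sum_j\lambda_j:\ X_j\succeq\pm B_j,\ \ \sum_jX_j\preceq\mathrm{Diag}\{\lambda\}\Big\}.$$
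It is shown there that $\omega(P)\le\omega^*(P)\le7.31\sqrt{d(P)}\,\ln(n+1)\,\omega(P)$. Lemma 3.2 removes the dependence on $n$.

THEOREM 5.1. *One has $\omega^*(P)\le15\sqrt{d(P)}\,\omega(P)$.*

*Proof.* By semidefinite duality [3, (46)], there is $U\succeq0$ with unit diagonal such that $\omega^*(P)$ is the sum of the trace norms of the matrices $pB_jp$, where $p=U^{1/2}$. Hence $\omega^*(P)=\mathrm{Tr}(p^Tq)$, where $q=\sum_jB_jpV_j$ with suitable contractions $V_j$.

Let $\nu_1$ and $\nu_\infty$ be the norms $\nu$ associated with $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The rows of $p$ are unit vectors. Therefore $\nu_\infty(p)\le K_G$ by Fact B, and
$$\omega^*(P)\le\sum_i|q^Te_i|\le\nu_1(q).$$
With independent random signs $\sigma_i$, we have
$$6B[u,x,y]=\mathbf E\,\sigma_1\sigma_2\sigma_3P[\sigma_1u+\sigma_2x+\sigma_3y].$$
Consequently $\|\sum_ju_jB_jx\|_1\le\frac92\omega(P)\|x\|_\infty$ whenever $\|u\|_\infty\le1$. Lemma 3.2 with $k=1$ now gives $\nu_1(q)\le\frac92K_G^2\sqrt{d(P)}\,\omega(P)$, and $\frac92K_G^2<15$. □
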